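# DropBlock Regularization at Finite Width and with Overlapping Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal, Lane, Vidal and Haeffele showed that DropBlock induces spectral $k$-support norm regularization in linear networks with one hidden layer. Their theorem optimizes over the width of the network and requires disjoint blocks. We remove both restrictions. For disjoint blocks of arbitrary sizes and drop rates, we determine the induced regularizer exactly at every fixed width. With $k$ blocks of size $r$ and a common rate, it equals the scaled squared support norm on all matrices of rank at most $n$ if and only if $n\le r$ or $k>\max\{r,n-r\}$. On every output that the network can represent, it exceeds this quantity by a factor of at most $4/3$, and the constant is optimal. For overlapping blocks that treat all neurons alike, the index of the norm becomes an effective block size $\rho$, and the approximation holds within the optimal factor $2-1/\rho$. Finally, we determine exactly when the disjoint-block formula is asymptotically correct for sliding-window DropBlock.

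## 1. Introduction

DropBlock [8] trains a network by switching off random patches of neighboring neurons. In practice the width is chosen before training, and the patches may overlap. The existing description of its regularizer covers neither feature, which leaves several questions open. Which regularizer acts on a network of a given width? How wide must the network be for the known formula to hold, and how wrong can that formula be otherwise? What does overlap change?

We study these questions for data $X\in\mathbb R^{b\times N}$, $Y\in\mathbb R^{a\times N}$ and weights $U\in\mathbb R^{a\times d}$, $V\in\mathbb R^{b\times d}$. Let $z\in\{0,1\}^d$ be a random mask with means $\mu_j>0$, and let $E_j=u_jv_j^\top X$ be the contribution of neuron $j$. Expanding the square, as in [13], writes the training objective as

$$
f(U,V)=\mathbb E\Big\|Y-\sum_j\frac{z_j}{\mu_j}E_j\Big\|_F^2=\|Y-UV^\top X\|_F^2+\Omega,
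$$

$$
\Omega=\sum_{j,l}c_{jl}\langle E_j,E_l\rangle,\qquad c_{jl}=\frac{\operatorname{Cov}(z_j,z_l)}{\mu_j\mu_l}.
$$

The *induced regularizer* at width $d$ is

$$
\Theta(A)=\inf\{\Omega:\ UV^\top X=A\}.
$$

We call $A\in\mathbb R^{a\times N}$ *admissible* if its rows lie in the row space of $X$. We call it *representable* if in addition $\operatorname{rank}A\le d$. Thus $\Theta(A)$ is finite exactly when $A$ is representable.

**Related Work.** Let $\theta$ be the retain probability and put $\beta=(1-\theta)/\theta$. Cavazza et al. [6] related ordinary Dropout to the squared nuclear norm. Mianjy, Arora and Vidal [12] obtained $\Theta(A)=\frac\beta d\|A\|_*^2$ at every fixed width by equalizing the neurons. Later extensions to deep linear networks [11] and ReLU networks [3] also concern independently dropped neurons.

The closest work is that of Pal et al. [13]. For a matrix with nonzero singular values $\sigma_1\ge\dots\ge\sigma_n$ and a real number $s\ge1$, define

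$$
\|A\|_{(s)}^2=\min\Big\{\sum_{j=1}^n\frac{\sigma_j^2}{x_j}:\ 0<x_j\le1,\ \sum_jx_j\le s\Big\}.\tag{1}
$$

For integer $s$, this defines a norm, the spectral $s$-support norm [2, 10]. The variational form (1) is due to McDonald, Pontil and Stamos [10]. Write $\Theta_{k,r}$ for the induced regularizer of $k$ disjoint blocks of size $r$. For $X$ of full column rank, the main theorem of [13] states that

$$
\inf_{k\ge1}\ k\,\Theta_{k,r}(A)=\beta\|A\|_{(r)}^2.\tag{2}
$$

(We read that theorem with the standard norm (1). The formula printed there selects an index by unconstrained maximization, which taken literally gives $5$ instead of $9/2$ for $A=I_3$ and $r=2$.) For any particular network, (2) supplies only a lower bound. We know of no earlier determination of $\Theta_{k,r}$ for general $k$ and $r$.

Our tools come from the theory of weighted sums of projections, or fusion frames. Massey, Ruiz and Stojanoff [9] and Bownik, Luoto and Richmond [4] applied the solution of Horn's eigenvalue problem [7] to such sums. Casazza et al. [5] determined when projections of equal rank can sum to a multiple of the identity.

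**Paper Contributions.** We first replace (2) by an exact formula at each width, allowing unequal blocks, unequal rates and arbitrary $X$ (Theorem 1). From it we derive the exact number of blocks at which the support norm appears (Theorem 3), and the optimal constant $4/3$ that applies at all widths (Theorem 4). Theorem 4 implies (2) on letting $k\to\infty$. We then describe the global minimizers of the fixed-width training problem (Theorem 5).

We next allow the blocks to overlap. Here we prove sharp two-sided bounds, again at every width, in terms of a support norm indexed by the total correlation of the mask (Theorem 7). For sliding windows in wide networks, we quantify the error of the disjoint-block approximation, which [13] examined experimentally (Theorem 8). All proofs are in the appendices.

## 2. Finite-Width DropBlock Analysis

In this section the $d$ neurons are partitioned into $k$ blocks of sizes $r_1,\dots,r_k$. Block $i$ is kept with probability $\theta_i\in(0,1)$, independently of the others. Put $\beta_i=(1-\theta_i)/\theta_i$. If $A_i$ is the sum of the $E_j$ in block $i$, then

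$$
\Omega=\sum_{i=1}^k\beta_i\|A_i\|_F^2,\qquad \operatorname{rank}A_i\le r_i.
$$

We speak of *equal blocks* when all $r_i=r$ and all $\theta_i=\theta$. Spectra are listed in nonincreasing order and padded with zeros. We use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.

**Analysis Technique.** We attach to each block a projection whose range contains the columns of $A_i$. Eliminating the remaining variables leaves a cost that depends only on the spectrum of a weighted sum of these projections. The possible spectra form a polytope. For equal blocks, the support norm is obtained by minimizing the same cost over a larger and simpler polytope. Examining the vertices of the larger polytope gives both the threshold and the worst-case gap.

### 2.1. Regularizer Induced at a Fixed Width

Let $\Delta\subset\mathbb R^d$ be the set of spectra of the matrices $\sum_i\beta_i^{-1}P_i$, where $P_i$ ranges over the orthogonal projections of rank $r_i$ on $\mathbb R^d$.

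**Theorem 1.** *The set $\Delta$ is a convex polytope. For every representable $A$ with singular values $\sigma_1,\dots,\sigma_d$, the infimum defining $\Theta(A)$ is attained, and*

$$
\Theta(A)=\min_{\lambda\in\Delta}\ \sum_{j=1}^d\frac{\sigma_j^2}{\lambda_j}.\tag{3}
$$

The nonconvex search over weights therefore reduces to a convex program in $d$ variables, whose constraints come from Horn's inequalities and do not depend on the data. For two equal blocks it has an explicit solution.

**Corollary 2.** *For two equal blocks of size $r$ and representable $A$,*

$$
\Theta(A)=\frac\beta2\sum_{j=1}^r(\sigma_j+\sigma_{2r+1-j})^2.
$$

### 2.2. The Support Norm Is Exact Above a Sharp Threshold

**Theorem 3.** *Consider $k$ equal blocks of size $r$, and let $1\le n\le\min\{a,\operatorname{rank}X\}$. The identity $\Theta(A)=\frac\beta k\|A\|_{(r)}^2$ holds for every admissible $A$ of rank at most $n$ if and only if*

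$$
n\le r\qquad\text{or}\qquad k>\max\{r,\ n-r\}.\tag{4}
$$

For $r=1$, condition (4) reads $d\ge n$, and we recover the result of [12]. For larger blocks, being wide enough to represent $A$ is not sufficient. When $n\ge 2r$, the required width is $r(n-r+1)$.

### 2.3. DropBlock Is Always Within 4/3 of the Support Norm

Below the threshold the identity fails, but its error is bounded uniformly in all parameters.

**Theorem 4.** *Consider $k$ equal blocks of size $r$, so that $d=kr$. Every representable $A$ of rank $n$ satisfies*

$$
\|A\|_{(r)}^2\ \le\ \frac k\beta\,\Theta(A)\ \le\ \Big(1+\min\Big\{\frac13,\frac{2n}{3d}\Big\}\Big)\|A\|_{(r)}^2.\tag{5}
$$

*The constant $1/3$ cannot be decreased, even for $r=3$. The term $2n/(3d)$ cannot be replaced by $n/(8d)$.*

### 2.4. Global Minimizers at a Fixed Width

Let $\Pi$ be the orthogonal projection onto the row space of $X$, and let $y_1\ge y_2\ge\cdots$ be the singular values of $Y\Pi$.

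For equal blocks, put $\eta=\beta/k$ and let $A^\circ$ minimize $\|Y\Pi-A\|_F^2+\eta\|A\|_{(r)}^2$. This is the closed-form candidate studied in [13], given by the proximity operator of [2, 10]. It has the singular vectors of $Y\Pi$ and singular values

$$
\min\Big\{\frac{y_j}{1+\eta},\ (y_j-\eta\tau)_+\Big\}.\tag{6}
$$

Here $\tau=0$ if $\operatorname{rank}(Y\Pi)\le r$. Otherwise $\tau>0$ solves $\sum_j\min\{1,(y_j/\tau-\eta)_+\}=r$.

**Theorem 5.** *(a) For arbitrary disjoint blocks,*

$$
\min_{U,V}f(U,V)=\|Y\|_F^2-\max_{\lambda\in\Delta}\sum_{j=1}^d\frac{y_j^2\lambda_j}{1+\lambda_j}.
$$

*If $\lambda$ attains the maximum, then the output $A=UV^\top X$ of every global minimizer has singular values $y_j\lambda_j/(1+\lambda_j)$ and shares a system of singular vectors with $Y\Pi$.*

*(b) For equal blocks, let $n=\operatorname{rank}A^\circ$. If (4) holds, then every global minimizer has output $A^\circ$. If only $n\le d$ holds, then every such output satisfies $\|A-A^\circ\|_F^2\le\frac{n}{6d}\|Y\|_F^2$.*

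For example, take $X=Y=I_3$, $k=r=2$ and $\theta=1/2$. Formula (6) predicts the output $\frac47I_3$ and the objective value $9/7$. The network can represent this output, but it is not optimal. By the proof of Corollary 2, the constraints in (a) are $\lambda_1+\lambda_4=\lambda_2+\lambda_3=2$, so the maximizer is $\lambda=(2,1,1,0)$. The true minimum is $4/3$, attained at singular values $(\frac23,\frac12,\frac12)$.

## 3. Overlapping DropBlock Analysis

### 3.1. Overlap Induces an Effective Block Size

**Definition 6.** A *block scheme* is a nonempty family of nonempty sets $B\subseteq\{1,\dots,d\}$. Each is kept independently with probability $\theta_B\in(0,1)$, and a neuron survives if all blocks containing it are kept. The scheme is *homogeneous* if some permutation group acts transitively on the neurons and preserves the family of blocks together with their probabilities.

In a homogeneous scheme all neurons have the same survival probability $\theta$, and we again write $\beta=(1-\theta)/\theta$. Define the *effective block size*

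$$
\rho=\sum_{l=1}^d\operatorname{Corr}(z_j,z_l)=\frac1\beta\sum_{l=1}^d c_{jl}.
$$

It does not depend on $j$, and it equals $r$ for disjoint blocks of size $r$. For $t\ge\rho$ with $t>1$, put

$$
g(s)=s\|A\|_{(s)}^2,\qquad G_t=\frac{t-\rho}{t-1}\,g(1)+\frac{\rho-1}{t-1}\,g(t).
$$

In this notation, the formula of Theorem 3 is $\frac d\beta\Theta(A)=g(r)$.

**Theorem 7.** *For every homogeneous block scheme on $d\ge2$ neurons and every representable $A$,*

$$
\rho\|A\|_{(\rho)}^2\ \le\ \frac d\beta\,\Theta(A)\ \le\ G_d\ \le\ \Big(2-\frac1\rho\Big)\rho\|A\|_{(\rho)}^2.\tag{7}
$$

*For every such scheme, the lower bound is attained at all admissible matrices of rank one. For each $\theta$ and each integer $\rho\ge2$, no factor smaller than $2-1/\rho$ is valid for all schemes.*

### 3.2. Accuracy of the Disjoint-Block Approximation

We now specialize to the sliding windows of [8], with periodic boundary conditions. The neurons form the torus $(\mathbb Z/L\mathbb Z)^D$, so $d=L^D$. The blocks are all translates of a cube of side $\ell\ge2$ and size $r=\ell^D$. We take $L\ge2\ell$ to be a multiple of $\ell$. Each block is kept with probability $\theta^{1/r}$, so that each neuron survives with probability $\theta$.

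**Theorem 8.** *For sliding-window DropBlock,*

$$
\rho=\frac1\beta\sum_{t\in\mathbb Z^D}\big(\theta^{-\kappa(t)}-1\big),\qquad \kappa(t)=\prod_{i=1}^D\Big(1-\frac{|t_i|}{\ell}\Big)_+,
$$

*and $1<r/\rho\le\beta/\ln(1/\theta)$. For every fixed admissible $A$,*

$$
g(\rho)\le\liminf_{L\to\infty}\frac d\beta\Theta(A)\le\limsup_{L\to\infty}\frac d\beta\Theta(A)\le G_r\le g(r)\le\frac r\rho\,g(\rho).\tag{8}
$$

*Moreover, $\frac d\beta\Theta(A)$ converges to the disjoint-block value $g(r)$ if and only if $\|A\|_*\ge r\sigma_1$. In that case the limit is $\|A\|_*^2$.*

Thus the disjoint-block formula is asymptotically exact only where it agrees with the formula for ordinary Dropout. Elsewhere it is a strict overestimate. The overestimate is small at moderate drop rates: for $\theta=0.9$ it is below $5.5\%$, for every window size and dimension.

## 4. Conclusion

We determined the regularizer that disjoint-block DropBlock induces in a linear network with one hidden layer of any fixed width. For equal blocks, we found the threshold at which it becomes a squared spectral support norm and the optimal bound on its deviation from that norm. A support norm also governs homogeneous overlapping schemes, once the block size is replaced by the total correlation of the mask. For overlapping blocks our results are bounds, and an exact formula at general $A$ remains open.

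## A. Notation and Preliminaries

All projections are orthogonal. We write $\mathbf 1_t$ for a vector of $t$ ones and $\odot$ for the entrywise product. Statements about $\Theta(A)$ are trivial for $A=0$, so we assume $A\ne0$ when proving them. In the sharpness examples, $a$ and $\operatorname{rank}X$ are taken large enough to accommodate the given spectrum.

**Lemma 9 (Reduction to a diagonal matrix).** *Let $A$ be admissible of rank $n$, let $t\ge n$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_t)$. For any mask, $\Theta(A)$ is the infimum of $\Omega$ over all decompositions $\Sigma=\sum_{j=1}^dE_j$ into $t\times t$ matrices of rank at most one. If this infimum is attained, so is the one defining $\Theta(A)$.*

*Proof.* The possible neuron contributions are exactly the admissible matrices of rank at most one. Write $A=R_1\Sigma R_2^\top$, where the first $n$ columns of $R_1$ and $R_2$ are singular vectors and the other columns are zero. The maps $E\mapsto R_1^\top ER_2$ and $E\mapsto R_1ER_2^\top$ carry decompositions of $A$ to decompositions of $\Sigma$ and back. The second map produces admissible matrices. Neither map increases rank or Frobenius norm, so neither increases $\Omega=\mathbb E\|\sum_j(z_j/\mu_j-1)E_j\|_F^2$. ∎

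**Lemma 10 (Equalization, from [12]).** *A matrix $H$ of rank at most $t$ is a sum of $t$ matrices of rank at most one, each of Frobenius norm $\|H\|_*/t$.*

*Proof.* By the singular value decomposition, we may take $H$ to be a nonnegative diagonal $t\times t$ matrix. The Schur–Horn theorem gives an orthonormal basis $(o_i)$ with $o_i^\top Ho_i=\operatorname{tr}H/t$. Use the summands $H^{1/2}o_io_i^\top H^{1/2}$. ∎

**Lemma 11 (Properties of the support norm).** *Let $A$ have rank $n$, and let $g(s)=s\|A\|_{(s)}^2$.*

*(i) If $n\le s$, then $\|A\|_{(s)}=\|A\|_F$. If $n>s$, then (1) is minimized by $x_j=\min\{1,\sigma_j/\tau\}$, where $\tau>0$ is chosen so that $\sum_jx_j=s$.*

*(ii) If $s=r<n$ is an integer and $w_j=\max\{\sigma_j,\tau\}$, then*

$$
\sigma=w\odot x,\qquad \|A\|_*=\sum_{j\le r}w_j,\qquad \|A\|_{(r)}^2=\sum_{j\le r}w_j^2.
$$

*(iii) On $[1,\infty)$, the function $g$ is convex and nondecreasing, and $g(s)/s$ is nonincreasing. Also $g(1)=\|A\|_*^2$, and $g(s)=g(1)$ if and only if $s\sigma_1\le\|A\|_*$.*

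*Proof.* For $0<x\le1$ and $\sigma,\tau\ge0$,

$$
\frac{\sigma^2}{x}+\tau^2x-2\sigma\tau=\frac{(\sigma-\tau x)^2}{x}\ge(\sigma-\tau)_+^2.
$$

Hence every feasible $x$ in (1) has cost at least

$$
2\tau\|A\|_*-s\tau^2+\sum_j(\sigma_j-\tau)_+^2.
$$

If $n>s$, equality holds for the pair $(x,\tau)$ in (i), which exists by continuity. If $n\le s$, equality holds for $x=\mathbf 1_n$ and $\tau=0$. This proves (i), a known computation [10].

For (ii), let $h_0$ be the number of indices with $x_j=1$. Then $h_0<r$. The remaining $x_j$ sum to $r-h_0$, and $w_j=\tau$ at those indices. Substituting into $\|A\|_*=\sum w_jx_j$ and $\|A\|_{(r)}^2=\sum w_j^2x_j$ gives (ii).

For (iii), the substitution $t=s\tau$ gives

$$
g(s)=\max_{t\ge0}\Big\{2t\|A\|_*-t^2+\sum_js\,(\sigma_j-t/s)_+^2\Big\}.
$$

Each summand is nondecreasing in $s$. It is also convex in $s$, being the perspective of the convex function $u\mapsto(\sigma_j-u)_+^2$. So $g$ has both properties. The monotonicity of $g(s)/s$ is clear from (1).

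Taking $t=\|A\|_*$ gives $g(s)\ge\|A\|_*^2$, with strict inequality if $s\sigma_1>\|A\|_*$. If $s\sigma_1\le\|A\|_*$, then $x_j=s\sigma_j/\|A\|_*$ is feasible in (1) and gives equality. ∎

## B. Proofs for Section 2

We use the following consequence of the work of Klyachko and of Knutson and Tao; see [7, Theorems 1 and 3].

> The ordered spectra of the triples $(H_1,H_2,H_1+H_2)$ of Hermitian $d\times d$ matrices form a convex polyhedral cone in $\mathbb R^{3d}$. Real symmetric matrices give the same cone.

### Proof of Theorem 1 (exact formula)

*The polytope.* Let $\alpha^{(i)}$ be the spectrum of $\beta_i^{-1}P_i$. A vector $\lambda$ lies in $\Delta$ if and only if there is a sequence

$$
\lambda^{(1)}=\alpha^{(1)},\ \lambda^{(2)},\ \dots,\ \lambda^{(k)}=\lambda
$$

with each triple $(\lambda^{(i-1)},\alpha^{(i)},\lambda^{(i)})$ in the cone above. Necessity follows by taking partial sums. Sufficiency follows by induction, conjugating all earlier summands simultaneously at each step.

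Thus $\Delta$ is a bounded linear image of a polyhedron, hence a polytope. The same argument shows that allowing complex projections does not change $\Delta$. The minimum in (3) exists by lower semicontinuity. It is finite because mutually orthogonal $P_i$ give a positive spectrum.

*Lower bound.* Apply Lemma 9 with $t=d$. Suppose $\Sigma=\sum_iA_i$ with $\operatorname{rank}A_i\le r_i$. Choose projections $P_i$ of rank $r_i$ with $P_iA_i=A_i$, and let $M=\sum_i\beta_i^{-1}P_i$ have spectrum $\lambda\in\Delta$. For every matrix $Q$,

$$
\beta_i\|A_i\|_F^2\ge2\langle P_iQ,A_i\rangle-\beta_i^{-1}\|P_iQ\|_F^2.
$$

Sum over $i$ and take $Q=(M+\varepsilon I)^{-1}\Sigma$ with $\varepsilon>0$. This gives

$$
\Omega\ge2\langle Q,\Sigma\rangle-\langle Q,MQ\rangle\ge\operatorname{tr}\big(\Sigma^2(M+\varepsilon I)^{-1}\big)\ge\sum_j\frac{\sigma_j^2}{\lambda_j+\varepsilon}.
$$

The last step holds because the trace of a product of symmetric matrices is at least the inner product of their oppositely ordered spectra. Now let $\varepsilon\downarrow0$.

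*Upper bound.* Let $\lambda$ minimize (3). After a rotation, we have projections with $M=\sum_i\beta_i^{-1}P_i=\operatorname{diag}(\lambda)$. Set $A_i=\beta_i^{-1}P_iM^+\Sigma$, where $M^+$ is the pseudoinverse. Then $\operatorname{rank}A_i\le r_i$. Since $\lambda_j>0$ whenever $\sigma_j>0$, we have $\sum_iA_i=\Sigma$. Finally,

$$
\sum_i\beta_i\|A_i\|_F^2=\operatorname{tr}(\Sigma M^+MM^+\Sigma)=\sum_j\frac{\sigma_j^2}{\lambda_j}.\qquad∎
$$

### Equal blocks

Let $\mathcal P=(\beta/k)\Delta$. This is the polytope of spectra of averages of $k$ projections of rank $r$ on $\mathbb R^d$, where $d=kr$. Its points have entries in $[0,1]$ that sum to $r$. Put

$$
\Phi(\sigma)=\min_{x\in\mathcal P}\sum_j\frac{\sigma_j^2}{x_j}.
$$

This function is convex, because $\sigma^2/x$ is jointly convex and $\mathcal P$ is convex. Theorem 1 gives $\Theta(A)=\frac\beta k\Phi(\sigma)$. Its proof also shows that, for nonincreasing $\sigma\ge0$,

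$$
\Phi(\sigma)=\min\Big\{k\sum_{i=1}^k\|A_i\|_F^2:\ \sum_iA_i=\operatorname{diag}(\sigma),\ \operatorname{rank}A_i\le r\Big\}.\tag{9}
$$

**Lemma 12 (Packing).** *Let $\sigma\ge0$ be nonincreasing. If its positive entries can be divided into $r$ groups of at most $k$ entries, with sums $t_1,\dots,t_r$, then $\Phi(\sigma)\le\sum_ct_c^2$.*

*Proof.* By Lemma 10, the diagonal matrix of group $c$ is a sum of $k$ matrices of rank at most one and Frobenius norm $t_c/k$. Let $A_i$ be the direct sum, over the groups, of their $i$th summands. Then $\operatorname{rank}A_i\le r$ and $\|A_i\|_F^2=\sum_ct_c^2/k^2$. Apply (9). ∎

For $r<n\le d$, let

$$
\mathcal Q_n=\Big\{x\in\mathbb R^d:\ 1\ge x_1\ge\dots\ge x_n\ge0,\ \ x_j=0\text{ for }j>n,\ \ \sum_jx_j=r\Big\}.
$$

This is a hyperplane section of the simplex with vertices $(\mathbf 1_j,0)$, $0\le j\le n$. Each vertex of the section lies on an edge of the simplex. It is therefore either $v^0=(\mathbf 1_r,0)$ or one of

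$$
v^{p,q}=\Big(\mathbf 1_{r-p},\ \frac p{p+q}\mathbf 1_{p+q},\ 0\Big),\qquad1\le p\le r,\quad1\le q\le n-r.\tag{10}
$$

### Proof of Corollary 2 (two blocks)

Write $P_i=R_iR_i^\top$ with $R_i^\top R_i=I_r$. The matrix $R=[R_1\ R_2]$ is square, so $P_1+P_2=RR^\top$ has the same spectrum as $R^\top R$. These eigenvalues are $1\pm s_j$, where the $s_j$ are the singular values of $R_1^\top R_2$. Any values $s_j\in[0,1]$ can occur.

Hence $\mathcal P$ consists of the nonincreasing $x\ge0$ with $x_j+x_{2r+1-j}=1$ for all $j$. Cauchy–Schwarz on each pair gives $\Phi(\sigma)\ge\sum_{j\le r}(\sigma_j+\sigma_{2r+1-j})^2$. Lemma 12 gives the reverse inequality. ∎

### Proof of Theorem 3 (threshold)

Comparing the definition of $\Phi$ with (1) shows that

$$
\Phi(\sigma)\ge\|A\|_{(r)}^2.\tag{11}
$$

Taking all projections equal shows that $v^0\in\mathcal P$. So equality holds in (11) whenever $\operatorname{rank}A\le r$. From now on let $n>r$.

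*Sufficiency.* Suppose $k>\max\{r,n-r\}$. Then $n\le kr$. By Lemma 11(i), it is enough to show that $\mathcal Q_n\subseteq\mathcal P$. By convexity, it is enough to treat the points (10), for which $p,q\le k-1$.

Put $m=p+q$. We construct $k$ projections of rank $p$ on $\mathbb C^m$ with average $\frac pmI_m$. Taking their direct sums with $I_{r-p}$ and a zero block then realizes $v^{p,q}$, since complex projections give the same polytope. This step is a special case of the existence theorem in [5]. We include a short argument, which also uses complements and modulation.

Replacing each projection by its complement interchanges $p$ and $q$, so assume $p\le q$. Let $F$ consist of $p$ rows of the unitary $q\times q$ Fourier matrix, and set

$$
R=\frac1{\sqrt m}\big[\sqrt p\,I_p\ \ \ \sqrt q\,F\big],\qquad P=R^*R.
$$

Since $RR^*=I_p$, the matrix $P$ is a projection of rank $p$. Its upper left $p\times p$ block is $\frac pmI_p$, and all its other diagonal entries equal $p/m$.

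Let $\omega$ be a primitive $k$th root of unity, and let $Z=\operatorname{diag}(\mathbf 1_p,\omega,\dots,\omega^q)$. The numbers $1,\omega,\dots,\omega^q$ are distinct because $q<k$. Averaging $Z^iPZ^{-i}$ over $0\le i<k$ therefore preserves the upper left block and the diagonal, and cancels every other entry. The average is $\frac pmI_m$, as required.

*Necessity.* Suppose the identity holds up to rank $n$. Then $n\le d$, since otherwise $\Theta$ would be infinite at a matrix of rank $n$. Let $v$ be one of the points (10), and choose $A$ with $\sigma=v$. Lemma 11(i), with $\tau=1$, gives $\|A\|_{(r)}^2=r$. For $x\in\mathcal P$,

$$
\sum_j\frac{v_j^2}{x_j}-r=\sum_j\frac{(v_j-x_j)^2}{x_j}.
$$

Thus $\Phi(v)=r$ forces $v\in\mathcal P$.

For an average of projections, the range is the sum of their ranges, and the eigenspace for the eigenvalue $1$ is the intersection of their ranges. We apply this twice.

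- For $v^{1,n-r}$, the $k$ ranges share a subspace of dimension $r-1$ and span a space of dimension $n$. Hence $n\le r-1+k$.
- For $v^{r,1}$, the ranges are hyperplanes in a space of dimension $r+1$, and their intersection is zero. Hence $k\ge r+1$. ∎

### Proof of Theorem 4 (the factor 4/3)

The lower bound is (11). For the upper bound we may assume $n>r$, so that $k\ge2$.

*Reduction to vertices.* Take $x,\tau,w$ from Lemma 11(ii), and put

$$
T=\|A\|_{(r)}^2=\sum_{j\le r}w_j^2\ \ge\ r\tau^2.
$$

Write $x\in\mathcal Q_n$ as a convex combination of vertices $v$, with positive coefficients. Then $\sigma$ is the same combination of the nonincreasing vectors $w\odot v$. By convexity of $\Phi$, it suffices to prove for each such $v$ that

$$
\Phi(w\odot v)\le\Big(1+\min\Big\{\frac13,\frac{2n}{3d}\Big\}\Big)T.\tag{12}
$$

For $v=v^0$, we have $\Phi(w\odot v)\le T$ because $v^0\in\mathcal P$.

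Now let $v=v^{p,q}$ and $m=p+q\le n$. Whenever $v_j<1$, we have $x_j<1$ and hence $w_j=\tau$. So $w\odot v$ consists of the *large* entries $w_1,\dots,w_{r-p}$, followed by $m$ *small* entries equal to $\tau p/m$. Also $w_{r-p+1}=\dots=w_r=\tau$.

*Case 1: $m\le kp$.* Write $kp/m=t+\phi$, with $t\ge1$ an integer and $0\le\phi<1$. Choose $k$ coordinate projections of rank $r$ as follows. Each contains the large coordinates, and each in turn takes the next $p$ small coordinates in cyclic order. Then $\phi m$ small coordinates are used $t+1$ times, and the others are used $t$ times. The average of these projections gives

$$
\Phi(w\odot v)\le\sum_{j\le r-p}w_j^2+\Big(\frac{\tau p}m\Big)^2km\Big(\frac{1-\phi}t+\frac\phi{t+1}\Big)=T+\tau^2p\,\frac{\phi(1-\phi)}{t(t+1)}.
$$

The last term is at most $\tau^2p/8\le T/8$. Since $t(t+1)\ge kp/m$, it is also at most $\tau^2m/(4k)\le nT/(4d)$. This proves (12) in Case 1.

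*Case 2: $m>kp$.* Put $u=kp/m<1$ and $h=\lceil q/(k-1)\rceil$. Since $(k-1)p<q\le(k-1)r$, we have $p<h\le r$.

Form $p$ groups of $k$ small entries each. Each of these groups has sum $\tau u$. Give every large entry a group of its own, for a total of $r$ groups. The number of small entries left over is

$$
m-kp=q-(k-1)p\le(k-1)(h-p).
$$

Distribute them among the groups of the large entries $w_j$ with $r-h<j\le r-p$, at most $k-1$ to each group.

Let $e_j$ be the amount added to $w_j$. Then $e_j\le\tau u$ and $\sum_je_j=\tau p(1-u)$, so $\sum_je_j^2\le\tau^2pu(1-u)$. Since $(w+e)^2\le\frac43w^2+4e^2$ and $4u-3u^2\le\frac43$,

$$
p\tau^2u^2+\sum_{j=r-h+1}^{r-p}(w_j+e_j)^2
\le\frac43\sum_{j=r-h+1}^{r-p}w_j^2+p\tau^2(4u-3u^2)
\le\frac43\sum_{j=r-h+1}^{r}w_j^2.
$$

Lemma 12 and the monotonicity of $w$ now give

$$
\Phi(w\odot v)\le T+\frac13\sum_{j=r-h+1}^rw_j^2\le\Big(1+\frac h{3r}\Big)T.
$$

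We know that $h/r\le1$. Since $q/(k-1)>1$, we also have

$$
\frac hr\le\frac{2q}{(k-1)r}\le\frac{2(n-r)}{d-r}\le\frac{2n}d.
$$

This proves (12), and hence (5).

*Sharpness.* Fix $r\ge3$ and let $k\ge2$. Let $\sigma$ consist of $r-2$ entries equal to $3k$, followed by $3k-1$ ones. The rank is $n=3k+r-3\le kr$. Lemma 11 applies with $\tau=(3k-1)/2$ and gives

$$
\|A\|_{(r)}^2=9k^2(r-2)+\tfrac12(3k-1)^2.
$$

Let $x\in\mathcal P$, and write $\operatorname{diag}(x)=\frac1k\sum_iP_i$. Let $\mathcal H$ be the subspace of vectors whose first $r-2$ coordinates vanish. The range of each $P_i$ contains a plane inside $\mathcal H$. These planes span a subspace $\mathcal S\subseteq\mathcal H$ of dimension at most $2k$, and the compression of each $P_i$ to $\mathcal S$ has trace at least $2$. Ky Fan's maximum principle on $\mathcal H$ therefore gives

$$
\sum_{j\in J}x_j\ge2,\qquad J=\{r-1,\dots,r-2+2k\}.
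$$

Put $t=\sum_{j\notin J}x_j\le r-2$ and $S=\sum_{j\notin J}\sigma_j=3k(r-2)+k-1$. Cauchy–Schwarz on $J$ and on its complement yields

$$
\sum_j\frac{\sigma_j^2}{x_j}\ge\frac{S^2}t+\frac{4k^2}{r-t}\ge\frac{S^2}{r-2}+2k^2.
$$

For the second inequality, note that $S/t\ge3k>2k/(r-t)$, so the middle expression decreases on $(0,r-2]$. Consequently

$$
\liminf_{k\to\infty}\frac{\Phi(\sigma)}{\|A\|_{(r)}^2}\ge1+\frac{7+2/(r-2)}{18r-27}.
$$

For $r=3$, the right side is $4/3$. For every $r\ge3$ it exceeds $1+\frac3{8r}$, which is the limit of $1+\frac n{8d}$. ∎

### Proof of Theorem 5 (global minimizers)

(a) An output $A$ satisfies $\langle Y,A\rangle=\langle Y\Pi,A\rangle$. By von Neumann's trace inequality and Theorem 1,

$$
f(U,V)\ge\|Y\|_F^2+\psi(\sigma),\qquad\psi(\sigma)=\sum_{j\le d}(\sigma_j^2-2y_j\sigma_j)+\min_{\lambda\in\Delta}\sum_{j\le d}\frac{\sigma_j^2}{\lambda_j}.
$$

For fixed $\lambda$, the minimum over $\sigma\ge0$ occurs at $\sigma_j=y_j\lambda_j/(1+\lambda_j)$ and equals $-\sum_jy_j^2\lambda_j/(1+\lambda_j)$.

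This vector $\sigma$ is nonincreasing and vanishes wherever $y$ does. Combined with singular vectors of $Y\Pi$, it therefore defines a representable matrix. For a maximizing $\lambda$, Theorem 1 supplies weights for this matrix that attain the lower bound. This proves the formula for $\min f$.

The function $\psi$ is strictly convex, so its minimizer is unique. Every global minimizer of $f$ must have these singular values. It must also attain equality in von Neumann's inequality, which gives the common singular vectors.

(b) We first verify (6). The argument in (a), with (1) in place of (3), gives singular values $y_jx_j/(\eta+x_j)$. Here $x$ minimizes $\sum_jy_j^2/(\eta+x_j)$ subject to $0\le x_j\le1$ and $\sum_jx_j\le r$. If $\operatorname{rank}(Y\Pi)\le r$, then $x_j=1$ wherever $y_j>0$. Otherwise the optimality conditions, with multiplier $\tau^2$, give $x_j=\min\{1,(y_j/\tau-\eta)_+\}$. Both cases yield (6).

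On admissible matrices, $F(A)=\|Y-A\|_F^2+\eta\|A\|_{(r)}^2$ is strongly convex and is minimized at $A^\circ$. Let $A$ be the output of a global minimizer of $f$. By (11),

$$
F(A^\circ)+\|A-A^\circ\|_F^2\le F(A)\le\min f\le F(A^\circ)+\Theta(A^\circ)-\eta\|A^\circ\|_{(r)}^2.
$$

If (4) holds, the last two terms cancel by Theorem 3, so $A=A^\circ$. If $n\le d$, Theorem 4 bounds their difference by $\frac{2n}{3d}\eta\|A^\circ\|_{(r)}^2$. Differentiating $F(tA^\circ)$ at $t=1$ gives

$$
\eta\|A^\circ\|_{(r)}^2=\langle Y-A^\circ,A^\circ\rangle\le\tfrac14\|Y\|_F^2,
$$

and the stated bound follows. ∎

## C. Proofs for Section 3

Both upper bounds use one averaging identity. Let $H=\sum_{i=1}^tF_i$ be a decomposition from Lemma 10, with $t\ge2$. Let $(i,i')$ be a uniformly random ordered pair of distinct indices. Expanding $\|H\|_F^2$ gives

$$
\mathbb E\langle F_i,F_{i'}\rangle=\frac{\|H\|_F^2-\|H\|_*^2/t}{t(t-1)},
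$$

and hence

$$
\|F_i\|_F^2+(\rho-1)\,\mathbb E\langle F_i,F_{i'}\rangle=\frac1{t^2}\Big(\frac{t-\rho}{t-1}\|H\|_*^2+\frac{\rho-1}{t-1}\,t\|H\|_F^2\Big).\tag{13}
$$

### Proof of Theorem 7 (homogeneous schemes)

*Lower bound.* Put $\gamma_B=\theta_B^{-1}-1>0$. For a nonempty family $S$ of blocks, put $\gamma_S=\prod_{B\in S}\gamma_B$ and $I_S=\bigcap_{B\in S}B$. By independence,

$$
c_{jl}=\prod_{B\ni j,l}(1+\gamma_B)-1=\sum_{S:\ j,l\in I_S}\gamma_S.\tag{14}
$$

Consequently,

$$
\Omega=\sum_S\gamma_S\|A_S\|_F^2,\qquad A_S=\sum_{j\in I_S}E_j,\qquad\operatorname{rank}A_S\le|I_S|.
$$

For $1\le s\le d$, define

$$
\pi_s=\frac1\beta\sum_{S:\ |I_S|=s,\ j\in I_S}\gamma_S.
$$

By homogeneity, this does not depend on $j$. Since $c_{jj}=\beta$ and $\sum_lc_{jl}=\beta\rho$, equation (14) gives $\sum_s\pi_s=1$ and $\sum_ss\pi_s=\rho$. In particular, $1\le\rho\le d$. Double counting gives

$$
\sum_{|I_S|=s}\gamma_S=\frac{\beta\pi_sd}s,\qquad\sum_{|I_S|=s}\gamma_SA_S=\beta\pi_sA.
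$$

When $\pi_s>0$, the matrix $\frac sdA$ is therefore the $\gamma_S$-weighted mean of the $A_S$ with $|I_S|=s$. The function $\|\cdot\|_{(s)}^2$ is convex, and it equals $\|\cdot\|_F^2$ on these matrices. Thus

$$
\sum_{|I_S|=s}\gamma_S\|A_S\|_F^2\ge\frac{\beta\pi_sd}s\Big\|\frac sdA\Big\|_{(s)}^2=\frac\beta d\,\pi_sg(s).
$$

Summing over $s$ and using the convexity of $g$ from Lemma 11(iii), we obtain

$$
\frac d\beta\Theta(A)\ge\sum_s\pi_sg(s)\ge g(\rho).\tag{15}
$$

*Upper bound.* Use Lemma 9, and decompose $\Sigma$ by Lemma 10 with $t=d$. Assign the summands to the neurons by a uniformly random permutation. Since $g(d)=d\|A\|_F^2$, identity (13) gives $\mathbb E\,\Omega=\frac\beta dG_d$. Some permutation does at least as well.

By Lemma 11(iii), $g(1)\le g(\rho)$ and $g(d)\le\frac d\rho g(\rho)$. Hence

$$
G_d\le\Big(1+\frac{(\rho-1)(d-\rho)}{\rho(d-1)}\Big)g(\rho)\le\Big(2-\frac1\rho\Big)g(\rho).\tag{16}
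$$

*Sharpness.* If $A$ has rank one, then $g$ is linear. So $G_d=g(\rho)$, and the lower bound is attained.

Now fix $\theta$ and an integer $\rho\ge2$, and let $d>\rho$. Use as blocks the whole layer and all singletons. Give the whole layer the parameter $\gamma=\beta(\rho-1)/(d-1)$. Give each singleton the parameter $\gamma'>0$ defined by $(1+\gamma)(1+\gamma')=1+\beta$. This homogeneous scheme has the prescribed $\theta$ and $\rho$.

Its distribution $\pi$ is supported on $\{1,d\}$ and has mean $\rho$. So $\sum_s\pi_sg(s)=G_d$, and (15) together with the upper bound gives $\frac d\beta\Theta(A)=G_d$. For $\sigma=(\mathbf 1_\rho,0)$, we have $g(1)=g(\rho)=\rho^2$ and $g(d)=d\rho$. The first inequality in (16) is then an equality, and its factor tends to $2-1/\rho$ as $d\to\infty$. ∎

### Proof of Theorem 8 (sliding windows)

*The effective block size.* Represent the displacement $t$ between two neurons so that $|t_i|\le L/2$. Since $L\ge2\ell$, the two neurons lie in exactly $r\kappa(t)$ common blocks. By (14), $c_{jl}=\theta^{-\kappa(t)}-1$, which gives the formula for $\rho$.

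We have $\sum_t\kappa(t)=r$. For $0\le\kappa\le1$, convexity of the exponential gives

$$
\kappa\ln(1/\theta)\le\theta^{-\kappa}-1\le\beta\kappa.
$$

The second inequality is strict for $0<\kappa<1$, and such values occur because $\ell\ge2$. Summing over $t$ gives $r\ln(1/\theta)/\beta\le\rho<r$.

The first inequality in (8) follows from Theorem 7, and the last two follow from Lemma 11(iii). It remains to bound the upper limit by $G_r$.

*A decomposition independent of $L$.* Let $n=\operatorname{rank}A$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. We claim that there are an integer $K$ and matrices $H_i$ with

$$
\Sigma=\frac1K\sum_{i=1}^KH_i,\qquad\operatorname{rank}H_i\le r,\qquad\|H_i\|_*^2=g(1),\qquad r\|H_i\|_F^2=g(r).\tag{17}
$$

If $n\le r$, take $K=1$. Otherwise take $K=n$, and take $x,\tau,w$ from Lemma 11(ii). Since $K>\max\{r,n-r\}$, the proof of Theorem 3 gives $K$ real projections $P_i$ of rank $r$ with average $\operatorname{diag}(x)$. Their ranges lie in the first $n$ coordinates, to which we restrict.

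Each $P_i$ fixes every coordinate vector with $x_j=1$. On the other coordinates, $\operatorname{diag}(w)$ equals $\tau I$. So $H_i=P_i\operatorname{diag}(w)$ has nonzero singular values $w_1,\dots,w_r$, and (17) follows from Lemma 11(ii).

By Lemma 10, write $H_i=\sum_{c=1}^rF_{i,c}$ with summands of rank at most one and norm $\|A\|_*/r$.

*Placement on the torus.* Color each neuron by its residue modulo $\ell$ in every coordinate. There are $r$ colors, and distinct neurons with $c_{jl}\ne0$ have different colors.

For large $L$, cut the torus along the first coordinate into $K$ slabs, whose thicknesses are multiples of $\ell$ and differ by at most $\ell$. If slab $i$ has $d_i$ neurons, it contains $d_i/r$ of each color, and $Kd_i=d(1+O(1/L))$. Here and below, implied constants do not depend on $L$.

Choose a uniformly random permutation $\varphi$ of the colors. Give each neuron of color $c$ in slab $i$ the contribution

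$$
E_j=\frac r{Kd_i}F_{i,\varphi(c)}.
$$

By (17), these contributions sum to $\Sigma$. Suppose that neuron $j$ and all neurons correlated with it lie in slab $i$. Then (13) and (17) give

$$
\mathbb E\sum_lc_{jl}\langle E_j,E_l\rangle=\frac{\beta\,G_r}{(Kd_i)^2}.
$$

Only $O(d/L)$ neurons fail this condition. Each of them contributes $O(d^{-2})$ to $\Omega$ in absolute value, because $c_{jl}\ge0$, $\sum_lc_{jl}=\beta\rho$ and $\|E_l\|_F=O(1/d)$. Lemma 9 therefore gives

$$
\Theta(A)\le\mathbb E\,\Omega=\frac\beta d\big(G_r+O(1/L)\big),
$$

which completes the proof of (8).

*The equality case.* If $\|A\|_*\ge r\sigma_1$, then Lemma 11(iii) gives $g(1)=g(\rho)=g(r)=\|A\|_*^2$, and (8) gives convergence to this value. Otherwise $g(1)<g(r)$. Since $\rho<r$, it follows that $G_r<g(r)$, so (8) rules out convergence to $g(r)$. ∎
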